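# The Price of Smoothing Nonsmooth Convex Constraints Term by Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed augmented Lagrangian (AL) methods handle nonsmooth constraints by smoothing their terms separately, and their guarantees grow with the number of terms. The subgradient method has no such dependence. It needs $\mathcal O(\kappa^2)$ iterations, where $\kappa$ is the inverse accuracy scaled by a distance bound, a multiplier bound, and the Lipschitz constant of the *assembled* functions. We determine how much of the quadratic speed-up of smoothing survives on this scale.

Suppose the objective and the constraint map are Lipschitz on $\mathbb R^n$, a Lagrange multiplier exists, and every term is a maximum of at most $P$ affine functions. We give a single-loop AL scheme in which each term tunes its own smoothing parameter. It needs $\tilde{\mathcal O}(\kappa\sqrt{\log P})$ iterations for any number of terms and constraints.

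Conversely, consider any randomized method that obtains at most $B$ bits from each term per iteration. If $P\ge(B\kappa)^{50}$, it needs $\Omega(\min\{\kappa\sqrt{\log P/\log(B\kappa)},\kappa^2\})$ iterations, in dimension polynomial in $\kappa$ and $\log B$. The bits may be arbitrary functions of the term, so the bound covers every termwise smoothing evaluated in finite precision. In particular, for unrestricted terms in high dimension, no such smoothing improves on the subgradient method. Deterministic methods based on Moreau envelopes of the terms need $\Omega(\min\{\kappa\sqrt P,\kappa^2\})$ iterations in high dimension.

**Keywords** Augmented Lagrangian · Smoothing · Lower complexity bounds

## 1 Introduction

We study convex programs whose nonsmooth functions are sums of terms,

$$
\min_{x\in\mathcal X}\ \{f(x)\triangleq\phi(x)+g_0(x)\mid g(x)\le 0\},\qquad g_j=\sum_{i\in\mathcal I_j}h_i\quad(0\le j\le m). \tag{P}
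$$

Here $g=(g_1,\dots,g_m)$, the function $\phi$ is smooth, and the sets $\mathcal I_j$ partition $\{1,\dots,N\}$. A smoothing of a whole sum is rarely available, so in practice one smooths each $h_i$. Zhang, Shanbhag and Fang [22] smooth each constraint separately in their scheme **Sm-AL**, and each absolute value separately in their fused Lasso experiments. They obtain an overall complexity of $\tilde{\mathcal O}(\varepsilon^{-3/2})$.

The order $1/\varepsilon$ can be reached by applying [3, 9] to an exact penalty function. Whether smoothing pays off then depends on the constant. Let $G$ be a Lipschitz constant of $g_0$ and $g$, let $R$ bound the initial distance to a solution, and let $\Lambda$ bound the norm of a multiplier. Put

$$\kappa\triangleq(1+\Lambda)GR/\varepsilon .$$

For $\phi=0$, the subgradient method needs $\mathcal O(\kappa^2)$ iterations. The usual smoothing bounds replace $G$ by larger quantities, such as the sum of the Lipschitz constants $G_i$ of the terms. For $|x_1|+N^{-1/2}\sum_{i=2}^N|x_i|$, that sum is of order $\sqrt N$, while $G\le\sqrt2$.

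> **Gap and Relevance:** Does smoothing term by term turn $\kappa^2$ into $\kappa$, and if so, which smoothing should be used? The answer decides whether smoothing helps when a constraint has many terms, as empirical and scenario-based constraints do.

**1.1. Related work.**

(a) *Augmented Lagrangian methods.* For smooth data, AL schemes attain $\mathcal O(1/\varepsilon)$ [21]; see [15] for recent parameter-free variants. Zhang and Lan [23] combine acceleration with linearized constraints, as we do. The closest work on smoothable constraints is [22].

(b) *Smoothing techniques.* Smoothing was developed by Nesterov [9] and by Beck and Teboulle [3]. Tran-Dinh [16] updates a single smoothing parameter along the iterations. Samakhoana and Grimmer [13] find the optimal smoothings of one sublinear function. For a single maximum of linear functions over a ball, $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products suffice [6]. For sums of absolute values, good fixed weights follow from the Pietsch–Grothendieck factorization, which Tropp [17] makes algorithmic.

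Our scheme draws on the game view of acceleration [19], the extragradient step [8], coordinatewise adaptivity [5], and the tuning rule of AdaHedge [4]. Its analysis uses a finite form of Nikishin's theorem [11].

(c) *Lower bounds.* Arjevani and Shamir [1] prove an $\Omega(\kappa)$ bound for sums under a linear-span assumption, and ask for multi-round bounds without it. Woodworth and Srebro [20] treat proximal oracles. Scaman et al. [14] assume only that the sum is Lipschitz, and leave a gap between $\Omega(\kappa)$ and $\mathcal O(n^{1/4}\kappa)$ rounds.

These bounds concern particular ways of accessing a term, whereas a smoothing may use the term's entire description. To cover all smoothings we use pointer chasing and round elimination [7, 12], which were applied to low-dimensional linear programs in [2].

**Table 1** Iteration counts for $\phi=0$

| Ref. | Access to the terms | Bound | Comment |
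|---|---|---|---|
| classical | subgradients | $\mathcal O(\kappa^2)$ | any terms |
| [22] | given smoothings | $\tilde{\mathcal O}(\varepsilon^{-3/2})$ | constant grows with $m$ |
| [20] | Moreau envelopes | $\mathcal O(NR\max_iG_i/\varepsilon)$ | $m=0$ |
| [1, 14] | linear-span methods | $\Omega(\kappa)$ | $m=0$, large $n$ |
| Thm. 2 | self-tuned smoothing | $\tilde{\mathcal O}(\kappa\sqrt{\log P})$ | $P$ pieces, any $m,N$ |
| Thm. 3 | any $B$ bits per term | $\Omega(\min\{\kappa\sqrt{\log P/\log(B\kappa)},\kappa^2\})$ | $P\ge(B\kappa)^{50}$, large $n$ |
| Prop. 1 | Moreau envelopes | $\Omega(\min\{\kappa\sqrt P,\kappa^2\})$ | deterministic, large $n$ |

**1.2. Applications.**

(a) *Regression.* Fused Lasso constraints are sums of absolute values ($P=2$). Group Lasso constraints are sums of Euclidean norms.

(b) *Classification.* A Neyman–Pearson constraint has one loss term per sample. The hinge loss has two pieces, and the multiclass hinge loss has one per class.

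(c) *Risk constraints.* A bound on the expected excess of a linear recourse cost has one polyhedral term per scenario. Here $P$ can be exponentially large.

**1.3. Contributions.**

(i) We measure the smoothability of a term against its own variation, through a constant $\chi$. It is $\frac14\ln P$ for a maximum of $P$ affine functions. Under Assumption 1 and for $\phi=0$, our scheme needs $\tilde{\mathcal O}(\kappa\sqrt{1+\chi})$ iterations, with no dependence on $m$, $N$ or $n$. Theorem 2 also covers smooth $\phi$ and strongly convex $f$.

(ii) We prove a lower bound for all methods that read a bounded number of bits from each term per iteration (Theorem 3). For $B$ polynomial in $\kappa$ and $P\ge(B\kappa)^{50}$, it determines the high-dimensional complexity up to a factor $\mathcal O(\log\kappa)$. The main new tool is a maximal inequality for one sign matrix that holds on all forests at once (Lemma 5).

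(iii) For deterministic methods in high dimension, Moreau envelopes replace $\sqrt{\log P}$ by at least $\sqrt P$, until the bound reaches $\kappa^2$ (Proposition 1). Thus the choice of smoothing can matter quadratically.

**Organization.** Section 2 presents the scheme and Section 3 derives its rate. Section 4 gives the upper and lower complexity bounds, and Section 5 concludes. Lemmas 5–7 are proved in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $[k]=\{1,\dots,k\}$. The projections onto $\mathcal X$ and $\mathbb R^m_+$ are $\Pi_{\mathcal X}$ and $\Pi_+$, and $d_-(u)=\|\Pi_+[u]\|$. The symbols $C,C_0,C_1,C_2,c_0,\kappa_0$ denote absolute constants. In our bounds, $\tilde{\mathcal O}$ hides a logarithm of its argument.

## 2 A Termwise Smoothed Augmented Lagrangian Framework

### 2.1 Background and Assumptions

Let $h:\mathbb R^n\to\mathbb R$ be convex and Lipschitz. Its recession function $h^\infty(v)=\lim_{s\to\infty}h(sv)/s$ is finite, sublinear, and additive in $h$. If $a$ is the slope of an affine minorant of $h$, then

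$$h(x+v)-h(x)\le h^\infty(v),\qquad -h^\infty(-v)\le a^\top v\le h^\infty(v). \tag{1}$$

The seminorm $\|v\|_h\triangleq h^\infty(v)+h^\infty(-v)$ is the total change in the slope of $h$ along $v$. We use it in place of the ambient norm in the definition of [3].

**Definition 1** The function $h$ is *$\chi$-smoothable* if, for every $\eta>0$, there is a convex differentiable $h_\eta$ with $h_\eta\le h\le h_\eta+\eta$ and

$$h_\eta(x+v)\le h_\eta(x)+\nabla h_\eta(x)^\top v+\tfrac{\chi}{2\eta}\|v\|_h^2\qquad\text{for all }x,v .$$

For $\eta=0$ we set $h_\eta=h$ and use any subgradient as its gradient.

**Lemma 1** *Let $P\ge2$. A maximum of $P$ affine functions is $\frac14\ln P$-smoothable. So is the largest eigenvalue of a symmetric $P\times P$ matrix $\mathcal A(x)$ that is affine in $x$. The function $\|Ax-b\|$ is $\frac14$-smoothable.*

*Proof* The first case is the diagonal instance of the second. Take $h_\eta=\tau\ln(P^{-1}\operatorname{tr}e^{\mathcal A(x)/\tau})$ with $\tau=\eta/\ln P$, and let $V=\mathcal A(v)-\mathcal A(0)$. The second derivative of $h_\eta$ along $v$ is at most $\|V\|^2/\tau$ [10]. It does not change when a multiple of the identity is added to $V$. Since $\|v\|_h=\lambda_{\max}(V)-\lambda_{\min}(V)$, it is at most $\|v\|_h^2/(4\tau)$.

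For the norm, take $h_\eta=(\|Ax-b\|^2+\eta^2)^{1/2}-\eta$ and note that $\|v\|_h=2\|Av\|$. □

**Assumption 1**

(a) The set $\mathcal X$ is closed and convex, and $\phi$ is convex with an $L$-Lipschitz gradient.

(b) Each $h_i$ is convex, Lipschitz and $\chi$-smoothable.

(c) The function $g_0$ and the map $g$ are $G$-Lipschitz on $\mathbb R^n$ in the Euclidean norms.

(d) The Lagrangian $f+\lambda^\top g$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathbb R^m_+$ with $\|\lambda^*\|\le\Lambda$. The starting point $x_0\in\mathcal X$ satisfies $\|x_0-x^*\|\le R$.

As in [22], $x\in\mathcal X$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$ and $d_-(g(x))\le\varepsilon$. Put $r=1+\Lambda$ and $\Phi=f+r\,d_-(g)$. By (d), $f-f^*\ge-\Lambda d_-(g)$ on $\mathcal X$. Hence

$$\max\{f(x)-f^*,\ d_-(g(x))\}\le\Phi(x)-f^*\qquad(x\in\mathcal X). \tag{2}$$

### 2.2 Analysis of Sums of Terms

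Write $\|\cdot\|_i$ for $\|\cdot\|_{h_i}$. Given $\lambda\ge0$, let $w_i$ be the weight of $h_i$ in the Lagrangian: $w_i=1$ on $\mathcal I_0$, and $w_i$ is the $j$th entry of $\lambda$ on $\mathcal I_j$.

**Lemma 2** *(i) For all $v$, $\sum_iw_i\|v\|_i\le2(1+\|\lambda\|)G\|v\|$.*

*(ii) If the $j$th row of $J$ is the slope of an affine minorant of $g_j$ for each $j\in[m]$, then $\|J\|\le\sqrt2G$.*

*Proof* Assumption 1(c) gives $|g_0^\infty(v)|\le G\|v\|$ and $\|g^\infty(v)\|\le G\|v\|$. Part (i) follows from the additivity of recession functions. By (1), $\|Jv\|^2\le\|g^\infty(v)\|^2+\|g^\infty(-v)\|^2$, which gives (ii). □

The next inequality is the form of Nikishin's theorem [11] that we need.

**Lemma 3** *Let $q_1,\dots,q_N$ be seminorms with $\sum_iq_i(v)\le M\|v\|$ for all $v$. Then, for all $v_1,\dots,v_K$,*

$$\sum_i\Big(\sum_kq_i(v_k)^2\Big)^{1/2}\le3M\sqrt{1+\ln 2K}\,\Big(\sum_k\|v_k\|^2\Big)^{1/2}.$$

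*Proof* Let $\xi_k=\min\{U_k^{-1/2},\sqrt{2K}\}$, where the $U_k$ are independent and uniform on $(0,1)$. Then $\mathbb E\xi_k^2=1+\ln2K$.

Let $a\in\mathbb R^K_+$ be a unit vector. If $a_k^2\ge1/(2K)$, then $\mathbb P(\xi_ka_k\ge1)=a_k^2$, and these probabilities sum to at least $1/2$. Hence $\mathbb E\max_k\xi_ka_k\ge1-e^{-1/2}>1/3$.

Take independent random signs $s_k$. Homogeneity and Jensen's inequality give

$$\Big(\sum_kq_i(v_k)^2\Big)^{1/2}\le3\,\mathbb E\max_k\xi_kq_i(v_k)\le3\,\mathbb E\,q_i\Big(\sum_ks_k\xi_kv_k\Big).$$

Sum over $i$ and use $\mathbb E\|\sum_ks_k\xi_kv_k\|^2=(1+\ln2K)\sum_k\|v_k\|^2$. □

We now state the scheme. Let $A_k=k(k+1)/2$. For $a>0$, let $\lceil a\rceil_2$ be the least number $2^j\ge a$ with $j\in\mathbb Z$, and let $\lceil0\rceil_2=0$.

> **Termwise smoothed augmented Lagrangian scheme (TS-AL).**
> Given $x_0,K,\gamma,\rho$, set $\bar x_0=x_0$, $\lambda_0=0$ and $\Delta_{i,0}=0$. For $k=1,\dots,K$:
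>
> **[0]** Set $y_k=(A_{k-1}\bar x_{k-1}+kx_{k-1})/A_k$ and $\eta_{i,k}=\lceil\Delta_{i,k-1}/A_K\rceil_2$.
>
> **[1]** Let $\ell_{i,k}$ be the tangent of $h_{i,\eta_{i,k}}$ at $y_k$. Form affine models $\hat f_k,\hat g_k$ of $f,g$ by replacing each $h_i$ with $\ell_{i,k}$ and $\phi$ with its tangent at $y_k$. Let $J_k$ be the Jacobian of $\hat g_k$.
>
> **[2]** Compute
> $$p_k=\Pi_+[\lambda_{k-1}+\rho k\,\hat g_k(x_{k-1})],$$
> $$x_k=\Pi_{\mathcal X}\big[x_{k-1}-\tfrac k\gamma(\nabla\hat f_k+J_k^\top p_k)\big],$$
> $$\lambda_k=\Pi_+[\lambda_{k-1}+\rho k\,\hat g_k(x_k)].$$
>
> **[3]** Set $\bar x_k=(A_{k-1}\bar x_{k-1}+kx_k)/A_k$ and $\Delta_{i,k}=\Delta_{i,k-1}+A_k(h_{i,\eta_{i,k}}-\ell_{i,k})(\bar x_k)$.
>
> Output $\bar x_K$.

Step [2] takes one projected gradient step on the AL function of the model, with penalty $\rho k$, and then updates the multiplier. Steps [0] and [3] smooth a term only in proportion to the linearization error it has caused.

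## 3 Rate Analysis

### 3.1 Preliminary results

Put $v_k=x_k-x_{k-1}$, so that $\bar x_k-y_k=kv_k/A_k$. The following bound holds for any sequence $\{x_k\}$.

**Lemma 4** *For every term $i$,*

$$A_Kh_i(\bar x_K)-\sum_{k=1}^Kk\,\ell_{i,k}(x_k)\le5\sqrt2\,K\sqrt{1+\chi}\,\Big(\sum_k\|v_k\|_i^2\Big)^{1/2}.$$

*Proof* Drop the index $i$ and let $\delta_k=\Delta_k-\Delta_{k-1}\ge0$. Since $\ell_k$ is affine and $\ell_k\le h_{\eta_k}$,

$$A_kh_{\eta_k}(\bar x_k)\le A_{k-1}h_{\eta_k}(\bar x_{k-1})+k\ell_k(x_k)+\delta_k. \tag{3}$$

Whenever the parameter changes, use $h_{\eta_k}\le h\le h_{\eta_{k-1}}+\eta_{k-1}$. At the end, use $h\le h_{\eta_K}+\eta_K$. The sequence $\eta_k$ is nondecreasing, and its distinct values sum to at most $2\eta_K\le4\Delta_K/A_K$. Summing (3) therefore bounds the left side of the claim by $5\Delta_K$.

Definition 1 and $k^2\le2A_k$ give $\eta_k\delta_k\le\chi\|v_k\|_i^2$. Since $h_\eta^\infty=h^\infty$, inequality (1) gives $\delta_k\le k\|v_k\|_i$. Using $\Delta_{k-1}\le A_K\eta_k$, we obtain

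$$\Delta_k^2-\Delta_{k-1}^2=2\Delta_{k-1}\delta_k+\delta_k^2\le2K^2(1+\chi)\|v_k\|_i^2 .$$

Summing over $k$ completes the proof. □

### 3.2 Rate analysis under increasing penalty

**Theorem 1** *Suppose Assumption 1 holds. Set*

$$H=rG\sqrt{(1+\chi)(1+\ln2K)},\qquad\gamma=2L+\frac{90KH}{R},\qquad\rho=\frac r{KGR}.$$

*Then the output of **TS-AL** satisfies*

$$\Phi(\bar x_K)-f^*\le\frac{2LR^2}{K^2}+\frac{180HR}{K}.$$

*Proof* Fix $\lambda\ge0$ with $\|\lambda\|\le r$, and let $V^2=\sum_k\|v_k\|^2$. Sum Lemma 4 with the weights $w_i$. Then apply Lemma 3 to $q_i=w_i\|\cdot\|_i$, with $M=4rG$ from Lemma 2(i). Inequality (3) also holds for $\phi$, with $L\|v_k\|^2$ in place of $\delta_k$. Since $60\sqrt2<85$,

$$A_K(f+\lambda^\top g)(\bar x_K)\le\sum_kk(\hat f_k+\lambda^\top\hat g_k)(x_k)+LV^2+85KHV. \tag{4}$$

The models are minorants and $p_k\ge0$, so $(\hat f_k+p_k^\top\hat g_k)(x^*)\le f^*$. The projection defining $x_k$ then gives

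$$k(\hat f_k+p_k^\top\hat g_k)(x_k)\le kf^*+\tfrac\gamma2\big(\|x^*-x_{k-1}\|^2-\|x^*-x_k\|^2-\|v_k\|^2\big). \tag{5}$$

Let $a=\rho k\hat g_k(x_{k-1})$ and $b=\rho k\hat g_k(x_k)$. The other two projections give

$$2b^\top(\lambda-\lambda_k)\le\|\lambda-\lambda_{k-1}\|^2-\|\lambda-\lambda_k\|^2-\|\lambda_k-\lambda_{k-1}\|^2,$$

$$2a^\top(\lambda_k-p_k)\le\|\lambda_k-\lambda_{k-1}\|^2-\|\lambda_k-p_k\|^2 .$$

Add these to $2(b-a)^\top(\lambda_k-p_k)\le\|b-a\|^2+\|\lambda_k-p_k\|^2$. As $b-a=\rho kJ_kv_k$ and $\|J_k\|\le2G$,

$$k(\lambda-p_k)^\top\hat g_k(x_k)\le\tfrac1{2\rho}\big(\|\lambda-\lambda_{k-1}\|^2-\|\lambda-\lambda_k\|^2\big)+2\rho K^2G^2\|v_k\|^2. \tag{6}$$

Sum (5) and (6) over $k$, insert the result in (4), and use $rG\le H$. This yields

$$A_K\big((f+\lambda^\top g)(\bar x_K)-f^*\big)\le LR^2+KH\Big(45.5R+85V-\frac{43V^2}R\Big)\le LR^2+88KHR .$$

Maximize over $\lambda$ and use $A_K\ge K^2/2$. □

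## 4 Overall Complexity Guarantees

### 4.1 Complexity guarantees for convex and strongly convex $f$

Let $\Psi(s)=s\sqrt{(1+\chi)\ln(e+(1+\chi)s)}$.

**Theorem 2** *Suppose Assumption 1 holds.*

*(a) **TS-AL** finds an $\varepsilon$-solution in $\mathcal O\big(1+R\sqrt{L/\varepsilon}+\Psi(\kappa)\big)$ iterations.*

*(b) Suppose also that $f$ is $\mu$-strongly convex on $\mathcal X$, and let $\kappa_\mu=rG/\sqrt{\mu\varepsilon}$. With restarts, the number of iterations is*

$$\mathcal O\Big((1+\sqrt{L/\mu})\ln(e+\mu R^2/\varepsilon)+\Psi(\kappa_\mu)\Big).$$

*Proof* Part (a) follows from Theorem 1 and (2). It implies (b) when $\mu R^2\le8\varepsilon$.

Otherwise, for $s=0,1,\dots$, restart from the last output with radius $R_s=2^{-s}R$ and target $\Phi-f^*\le\mu R_s^2/8$. Since $\Phi(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$, the new output lies within $R_{s+1}$ of $x^*$. Run $s$ takes $\mathcal O(1+\sqrt{L/\mu}+\Psi(8rG/(\mu R_s)))$ iterations.

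Stop after the first run whose target is at most $\varepsilon$. For that run $R_s\ge\sqrt{2\varepsilon/\mu}$. The values of $\Psi$ sum geometrically because $\Psi(2s)\ge2\Psi(s)$. □

**Remark 1 (Finite precision.)** Let $\mathcal X$ be the ball of radius $R$ about $x_0$, and put $\vartheta=\min\{\varepsilon,GR\}/(4rN)$. In forming the models, each $\ell_{i,k}$ may be rounded to an affine function that lies between $\ell_{i,k}-\vartheta$ and $\ell_{i,k}$ on $\mathcal X$. Its slope then changes by at most $\vartheta/R$. Thus $\|J_k\|\le2G$ still holds, and so do (5) and (6). The bound of Theorem 1 increases by at most $\varepsilon/2$.

Each term keeps $\Delta_{i,k}$ to itself, so it reports only $n+1$ rounded numbers per iteration. The same rounding suffices for the subgradient method applied to $\Phi$.

### 4.2 A lower bound for every termwise smoothing

**Definition 2** A *termwise method with $B$-bit replies* knows $\phi$, $\mathcal X$ and all parameters. In each iteration, all terms simultaneously return strings of $B$ bits. The string of term $i$ is an arbitrary function of $h_i$, of all strings from earlier iterations, and of shared random bits. The output is a point of $\mathcal X$ determined by the strings and the random bits.

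Computation is unrestricted. A reply may contain rounded values and derivatives of any smoothing of $h_i$, at many points and for many parameters.

**Theorem 3** *Let $\kappa\ge\kappa_0$, $B\ge1$, $P\ge(B\kappa)^{50}$ and $n\ge C\kappa^8\ln(B\kappa)$. There is a family of instances of (P) on a ball in $\mathbb R^n$ with the following properties. Each instance satisfies Slater's condition and Assumption 1 with $\Lambda=1$ and $rGR/\varepsilon=\kappa$. It has at most $\kappa^2$ terms, each a maximum of at most $P$ affine functions. Every termwise method with $B$-bit replies that finds an $\varepsilon$-solution of each instance with probability at least $1/2$ needs*

$$\Omega\Big(\min\Big\{\kappa\sqrt{\frac{\ln P}{\ln(B\kappa)}},\ \kappa^2\Big\}\Big)$$

*iterations. The family can be taken in either of two forms.*

*(a) There is one constraint. The objective is either $f=0$ or $f=\frac\mu2\|x\|^2$ with $\mu=\varepsilon/R^2$, in which case $\kappa_\mu=\kappa$.*

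*(b) Every constraint consists of a single term, and $f=0$.*

Form (b) applies to methods such as **Sm-AL** that may smooth each constraint as a whole.

The proof hides a path whose links must be discovered in order. A term adds up differences along the links that it owns, and on its own it is steep. The next lemma assigns the links so that the terms cannot all be steep in the same direction.

In a rooted forest, $|\nu|$ denotes the depth of a node, with roots at depth $1$. We write $\nu'\preceq\nu$ if $\nu'$ is $\nu$ or an ancestor of $\nu$.

**Lemma 5** *For every $D\ge1$ there is a matrix $\sigma\in\{\pm1\}^{D\times D}$ with the following property. For every finite rooted forest of depth at most $D$ and every vector $v$ indexed by its nodes,*

$$\sum_{j=1}^D\max_\nu\Big(\sum_{\nu'\preceq\nu}\sigma_{j,|\nu'|}\,v_{\nu'}\Big)^2\le C_1D\|v\|^2 .$$

Fix this matrix, an integer $W\ge1$, and a positive multiple $T$ of $2D$. The construction has four parts.

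*Labels.* For a word $\omega\in[W]^T$, put $\omega_0=1$. Its label at level $l\in\{0,\dots,T\}$ is $\nu_l(\omega)=(l;\omega_{b(l)},\dots,\omega_l)$, where $b(l)$ is the largest multiple of $2D$ not exceeding $l$. Each level has at most $W^{2D}$ labels.

*Links.* Link $l\in[T]$ joins levels $l-1$ and $l$. For each base $b\in\{0,2D,\dots,T-2D\}$, create one term for each row of $\sigma$ and one for its negative. The term $i$ with base $b$ and sign vector $s$ owns the links

$$S_i=\{b+2k-1:s_k=1\}\cup\{b+2k:s_k=-1\}.$$

There are $T$ terms. Each link has exactly $D$ owners, and no term owns both $2t-1$ and $2t$.

*Vectors.* Let $\theta=1/(16T)$. To each label $\nu$ of positive level assign a unit vector $u_\nu$. Vectors of different levels are orthogonal, and distinct labels of one level satisfy $|u_\nu^\top u_{\nu'}|\le\theta$. By Hoeffding's inequality, normalized random sign vectors in $T$ coordinate blocks achieve this in dimension $\mathcal O(T^3D\ln 2W)$. Put $z_\nu(x)=u_\nu^\top x$, and $z_\nu\equiv1$ at level $0$.

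*Terms.* For a term $i$ with base $b$, and for $0\le k\le D$, define

$$a_i(x;\omega,k)=\sum_{l\in S_i,\ l\le b+2k}\big(z_{\nu_{l-1}(\omega)}(x)-z_{\nu_l(\omega)}(x)\big).$$

A *table* $X_i$ assigns a letter to every label of level $l-1$, for every $l\in S_i$. A word $\omega$ *obeys* $X_i$ if $\omega_l=X_i(\nu_{l-1}(\omega))$ for all $l\in S_i$. Set

$$h_i(x)=\max\{a_i(x;\omega,D):\omega\text{ obeys }X_i\}. \tag{7}$$

A piece depends on $2D+1$ letters, and the table dictates $D$ of them. So $h_i$ has at most $W^{D+1}$ pieces.

**Lemma 6** *(i) Every matrix whose $i$th row is the slope of some $a_i(\cdot\,;\omega,k)$, with $\omega$ and $k$ depending on $i$, has norm at most $C_2\sqrt D$.*

*(ii) Suppose $\omega$ obeys all tables. Then $x^\omega=\sum_{l=1}^Tu_{\nu_l(\omega)}$ has norm $\sqrt T$ and satisfies $h_i(x^\omega)\le D/(8T)$ for all $i$. Moreover,*

$$\sum_ih_i(x)\ge D\big(1-z_{(T;\omega_T)}(x)\big)\qquad\text{for all }x. \tag{8}$$

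*(iii) If $\|x\|\le\sqrt T$, then at most $8T$ letters $a$ satisfy $z_{(T;a)}(x)\ge1/2$.*

Draw $\omega$ uniformly. Given $\omega$, draw the tables independently, each uniformly among those that $\omega$ obeys.

**Lemma 7** *Let $W\ge B(3T)^{10}$. Consider $T/2-1$ iterations of deterministic $B$-bit replies, where the reply of term $i$ depends on $X_i$ and on the replies of earlier iterations. Any list of at most $8T$ letters computed from the replies contains $\omega_T$ with probability less than $1/4$.*

*Proof of Theorem 3* Put $c_0=\min\{1,1/(8C_2)\}$ and

$$W=\lceil B(3\kappa^2)^{10}\rceil,\qquad D=\min\big\{\lfloor\log_WP\rfloor-1,\ \lfloor c_0^2\kappa^2/4\rfloor\big\}.$$

For large $\kappa_0$ we have $P\ge W^2$ and $D\ge1$. Let $T$ be the largest multiple of $2D$ not exceeding $c_0\kappa\sqrt D$. Since $2D\le c_0\kappa\sqrt D$,

$$\tfrac12c_0\kappa\sqrt D\le T\le\kappa^2 .$$

The vectors $u_\nu$ therefore fit in $\mathbb R^n$, and Lemma 7 applies.

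Let $\mathcal X$ be the ball of radius $R=\sqrt T$ about $x_0=0$, and use the terms $h_i-D/(4T)$. By Lemma 6(i), the map $(h_1,\dots,h_T)$ is $C_2\sqrt D$-Lipschitz.

- In form (a), the constraint is the sum of the terms. Take $G=C_2\sqrt{DT}$ and $\varepsilon=D/4$.
- In form (b), each term is a constraint. Take $G=C_2\sqrt D$ and $\varepsilon=D/(4\sqrt T)$.

In both forms $2GR/\varepsilon=8C_2T/\sqrt D\le\kappa$, and we enlarge $G$ to obtain equality. By Lemma 6(ii), $x^\omega$ is a Slater point. If $f=0$, then $\lambda^*=0$ is a multiplier. For the quadratic objective, Slater's bound gives $\lambda^*\le(\mu T/2)/(D/8)=1$.

In both forms, an $\varepsilon$-solution $x$ satisfies $\sum_ih_i(x)\le D/2$. By (8), $\omega_T$ then belongs to the list in Lemma 6(iii). Fix the random bits of the method. By Lemma 7, with fewer than $T/2$ iterations it succeeds with probability less than $1/4$ over the instance. Averaging over the random bits gives an instance on which it succeeds with probability less than $1/4$. Finally, $T/2\ge c_0\kappa\sqrt D/4$ has the stated order. □

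**Remark 2 (Tightness.)** Let $\phi=0$, let $B\ge\kappa^9$ be a fixed power of $\kappa$, and let $P\ge(B\kappa)^{50}$. Theorem 3 gives the first bound below. The better of **TS-AL** and the subgradient method gives the second:

$$\Omega\big(\min\{\kappa\sqrt{\ln P/\ln\kappa},\ \kappa^2\}\big),\qquad\mathcal O\big(\min\{\kappa\sqrt{\ln P\,\ln\kappa},\ \kappa^2\}\big).$$

They differ by a factor $\mathcal O(\ln\kappa)$, uniformly in $P$. On the hard instances with $n=\mathcal O(\kappa^8\ln\kappa)$, the replies of Remark 1 take $\mathcal O(n\ln\kappa)\le B$ bits for large $\kappa$. Both bounds thus refer to the same model.

If $P$ is unrestricted, the lower bound is $\Omega(\kappa^2)$ for every $B$. The hard terms have no short description, since otherwise they could be sent whole. The bound counts successive iterations, not the total number of term evaluations.

### 4.3 Complexity analysis for Moreau smoothing

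A *Moreau method* queries a term at a point $x$ with any parameter $\eta>0$. It receives the exact value and gradient of the envelope $\min_u\{h_i(u)+\|u-x\|^2/(2\eta)\}$. In one iteration it may query each term $Q$ times. A query may depend on all earlier iterations and on the earlier answers of the same term.

**Proposition 1** *Let $\kappa\ge\kappa_0$, $P\ge2$ and $n\ge2Q\kappa^4$. Consider instances in $\mathbb R^n$ with $f=0$, one constraint, $rGR/\varepsilon=\kappa$, and terms that are maxima of at most $P$ affine functions. Every deterministic Moreau method needs $\Omega(\min\{\kappa\sqrt P,\kappa^2\})$ iterations to find an $\varepsilon$-solution of some such instance.*

*Proof* Take $W=1$ and $D=\min\{P-1,\lfloor c_0^2\kappa^2/4\rfloor\}$, and choose $T$ as before. There is one word, and the vectors $u_1,\dots,u_T$ are orthonormal. Replace (7) by $h_i=\max_{0\le k\le D}a_i(\cdot\,;\omega,k)$. Parts (i) and (ii) of Lemma 6 remain valid, so form (a) has the same parameters as before.

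Let $l\notin S_i$, and obtain $\tilde h_i$ by deleting the links beyond $l$ from every piece. The pieces of $\tilde h_i$ are pieces of $h_i$ and involve only $u_1,\dots,u_{l-1}$. Hence $\tilde h_i\le h_i$, with equality on $E=\{u_l,\dots,u_T\}^\perp$. For $x\in E$, the proximal point of $\tilde h_i$ lies in $E$, so it is also the proximal point of $h_i$. The two functions therefore give the same answer at $x$.

Choose the vectors during the run, each orthogonal to all earlier vectors and queries. In iteration $t$, first answer the terms that do not own link $2t-1$, using $l=2t-1$. Then choose $u_{2t-1}$, answer the remaining terms using $l=2t$, and choose $u_{2t}$.

After $T/2-1$ iterations, choose the last two vectors orthogonal to the output $x$ as well. Then (8) gives $\sum_ih_i(x)\ge D$, so $x$ is not an $\varepsilon$-solution. □

For $P=\lceil\kappa^2\rceil$, these methods need $\Omega(\kappa^2)$ iterations, while **TS-AL** with the smoothing of Lemma 1 needs $\mathcal O(\kappa\ln\kappa)$.

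## 5 Conclusion

For globally Lipschitz data, the cost of smoothing term by term can be made independent of the number of terms and constraints. What remains is a factor $\sqrt{\log P}$ for terms with $P$ pieces. In high dimension and for $P\ge(B\kappa)^{50}$, no termwise method with $B$-bit replies avoids this factor, up to logarithms of $B\kappa$, until the subgradient bound is reached.

Three questions remain open: closing the logarithmic gap, finding the smallest dimension in which Theorem 3 holds, and treating functions whose Lipschitz constant is controlled only on $\mathcal X$.

## Appendix

### Proof of Lemma 5

*Step 1: paths.* Let $\sigma$ have independent uniform signs. For a nonempty set $I\subseteq[D]$ and an interval $J\subseteq[D]$, put

$$Z(I,J)=\sup\sum_{i\in I}\ \sum_{k\in J,\ k\le t_i}\alpha_i\sigma_{ik}w_k ,$$

where the supremum is over $\|\alpha\|\le1$, $\|w\|\le1$ and integers $t_i$. This is the supremum of a Rademacher process indexed by the matrices $(\alpha_iw_k\mathbf 1_{k\le t_i})$. They lie in the Frobenius unit ball and include $0$.

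Let $0<\delta\le1$. Moving $\alpha$ and $w$ to $\delta$-nets of their unit balls changes the matrix by at most $2\delta$. For fixed $w$, group its truncations by the integer part of their squared norm divided by $\delta^2$. There are at most $1+\delta^{-2}$ groups, each of diameter at most $\delta$. Moving each $t_i$ to a representative of its group changes the matrix by at most $\delta$. The metric entropy at radius $3\delta$ is therefore at most $3(|I|+|J|)\ln(3/\delta)$.

Dudley's inequality [18, Thm. 8.1.6] bounds such a supremum by $C$ times the sum of the entropy integral and $u$ times the diameter, with probability at least $1-2e^{-u^2}$. Here it gives $Z(I,J)\le C(\sqrt{|I|+|J|}+u)$.

For $|I|=s$, take $u^2=s\ln(eD/s)+\ln(4D^3)\le8\sqrt{sD}$. There are at most $(eD/s)^sD^2$ such pairs $(I,J)$, so the total failure probability is at most $1/2$. We may thus fix $\sigma$ with

$$Z(I,J)^2\le C_0\big(|J|+\sqrt{|I|D}\big)\qquad\text{for all }I,J. \tag{9}$$

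*Step 2: forests.* Choose nodes $\nu_1,\dots,\nu_D$ and let $I(\nu)=\{i:\nu\preceq\nu_i\}$. By duality, it suffices to prove that, for all $\alpha$,

$$\sum_\nu\Big(\sum_{i\in I(\nu)}\alpha_i\sigma_{i,|\nu|}\Big)^2\le C_1D\|\alpha\|^2. \tag{10}$$

Say that $\nu$ has class $j$ if $2^j\le|I(\nu)|<2^{j+1}$. A node has at most one child of its own class, so the nodes of class $j$ form disjoint descending paths. Starting from its top, cut each maximal such path into segments of $L_j=\lceil\sqrt{2^{j+1}D}\rceil$ nodes. The last segment may be shorter.

Along a segment with top node $\tau$, the sets $I(\nu)$ decrease. They therefore have the form $\{i\in I(\tau):t_i\ge|\nu|\}$. By (9), the segment contributes at most $2C_0L_j\sum_{i\in I(\tau)}\alpha_i^2$ to (10).

Suppose the path to $\nu_i$ has $n_{ij}$ nodes of class $j$. They are consecutive and begin at the top of a maximal path. Hence they include $\lceil n_{ij}/L_j\rceil$ tops of segments, and the left side of (10) is at most

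$$2C_0\sum_i\alpha_i^2\sum_{0\le j\le\log_2D}(n_{ij}+L_j).$$

Since $\sum_jn_{ij}\le D$ and $\sum_jL_j\le10D$, inequality (10) holds with $C_1=22C_0$. □

### Proof of Lemma 6

(i) Let $\{e_\nu\}$ be an orthonormal basis indexed by the labels. Define $Ue_\nu=u_\nu$, with $Ue_\nu=0$ at level $0$. Consider a term with base $b$ and signs $s$, and write $e_{[j]}=e_{\nu_{b+j}(\omega)}$. The slope of $a_i(\cdot\,;\omega,k)$ is $Ud_i$, where $d_i=0$ if $k=0$, and otherwise

$$2d_i=e_{[0]}+(s_k-1)e_{[2k]}+\sum_{j=1}^{k}s_je_{[2j-2]}-2\sum_{j=1}^{k}s_je_{[2j-1]}+\sum_{j=1}^{k-1}s_je_{[2j]} .$$

A label at a level between $b$ and $b+2D-1$ determines all earlier labels in that range. Each of the three sums therefore runs along a path from a root in a fixed forest.

Let $v^b$ be the restriction of a vector $v$ to levels $b,\dots,b+2D$. Lemma 5 gives

$$2\Big(\sum_{i\text{ with base }b}(d_i^\top v)^2\Big)^{1/2}\le\big(3\sqrt{2D}+4\sqrt{2C_1D}\big)\|v^b\| .$$

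Since $\sum_b\|v^b\|^2\le2\|v\|^2$, duality yields $\|\sum_i\alpha_id_i\|\le C\sqrt D\|\alpha\|$.

The vector $\sum_i\alpha_id_i$ has at most $T$ nonzero entries on each level. By Gershgorin's theorem, $U$ increases its squared norm by a factor of at most $1+T\theta\le2$. This proves (i).

(ii) We have $z_\nu(x^\omega)=1$ on the labels of $\omega$, and $|z_\nu(x^\omega)|\le\theta$ on all other labels. Let $\omega'$ obey $X_i$, and let $l\in S_i$. If $\nu_{l-1}(\omega')=\nu_{l-1}(\omega)$, the table forces $\nu_l(\omega')=\nu_l(\omega)$, and link $l$ contributes $0$. Otherwise it contributes at most $2\theta$. Hence $h_i(x^\omega)\le2D\theta=D/(8T)$.

To obtain (8), use the piece $a_i(\cdot\,;\omega,D)$ in every term. Each link has $D$ owners, so the sum telescopes.

(iii) Suppose $k\ge1$ letters qualify. Summing their vectors gives $k/2\le\sqrt T\sqrt{k+k^2\theta}$. Thus $k/4\le T+k/16$, and $k\le8T$. □

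### Proof of Lemma 7

For a set $\mathcal R$ of tables, let $q_i(\mathcal R,l)=\mathbb P(X_i\in\mathcal R\mid\omega_{<l})$.

*Step 1: a table reveals little beyond a link it does not own.* Fix $l\notin S_i$, a prefix $\omega_{<l}$, and a set $\mathcal R$ with $p=q_i(\mathcal R,l)>0$. We claim that, for $l<l'\le T+1$,

$$\mathbb E\Big[\Big|\frac{q_i(\mathcal R,l')}p-1\Big|\ \Big|\ \omega_{<l}\Big]\le\sqrt{\frac{2\ln(1/p)}W}. \tag{11}$$

The pair $(X_i,\omega)$ is uniform among pairs in which the word obeys the table. It can be generated by drawing $X_i$ uniformly and then producing the letters in order. Owned letters are read from the table, and the others are drawn uniformly. All laws below are conditional on $\omega_{<l}$.

Let $b$ be the base of term $i$, and put $j=\max\{l,b\}$. None of the links $l,\dots,j$ is owned. So $\omega_l,\dots,\omega_j$ are uniform and independent of $X_i$.

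Let $Y_a$ consist of the entries of $X_i$ at those labels of level at least $j$ in which $\omega_j=a$. The collections $Y_1,\dots,Y_W$ are disjoint and independent. Given $\omega_j=a$, the later letters depend on $X_i$ only through $Y_a$.

Write $\mathrm{KL}(Y)$ for the relative entropy of the law of $Y$ given $X_i\in\mathcal R$ with respect to its law without this condition. The chain rule, data processing, and superadditivity relative to a product measure give

$$\mathrm{KL}(\omega_{<l'})\le\mathrm{KL}(\omega)\le\frac1W\sum_a\mathrm{KL}(Y_a)\le\frac{\mathrm{KL}(X_i)}W=\frac{\ln(1/p)}W .$$

By Bayes' rule, $q_i(\mathcal R,l')/p$ is the density of the conditioned law of $\omega_{<l'}$ with respect to the unconditioned one. Pinsker's inequality now gives (11).

*Step 2: a comparison experiment.* Let $t^*=T/2-1$. For $t\le t^*$, choose $l_{it}\in\{2t-1,2t\}\setminus S_i$, and put $l_{i,t^*+1}=T+1$.

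Given a transcript, let $\mathcal R_{it}$ be the set of tables that produce the first $t$ replies of term $i$ when shown the preceding iterations. The set $\mathcal R_{i0}$ contains all tables. Define

$$\pi_{it}=\frac{q_i(\mathcal R_{it},l_{it})}{q_i(\mathcal R_{i,t-1},l_{it})},\qquad\beta_{it}=\frac{q_i(\mathcal R_{it},l_{i,t+1})}{q_i(\mathcal R_{it},l_{it})}.$$

Under a second law $\mathbb Q$, draw $\omega$ uniformly. In iteration $t$, let the terms draw their replies independently, with probabilities $\pi_{it}$. A term whose denominator vanishes sends a fixed reply. The reply of term $i$ in iteration $t$ then uses only $\omega_{<l_{it}}$ and the earlier iterations. In particular, the whole transcript is independent of $\omega_T$ under $\mathbb Q$.

Under the true law $\mathbb P$, the tables are independent given $\omega$. A transcript occurs exactly when $X_i\in\mathcal R_{it^*}$ for all $i$. The product $\prod_t\pi_{it}\beta_{it}$ telescopes to $q_i(\mathcal R_{it^*},T+1)$. Hence, when no denominator vanishes,

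$$\mathbb P(\omega,\text{transcript})=\mathbb Q(\omega,\text{transcript})\prod_{i,t}\beta_{it}. \tag{12}$$

*Step 3: the two laws are close.* Let $\delta=1/(10T^2)$. Say that term $i$ *fails at $t$* if $t$ is the first iteration with $\pi_{it}<\delta2^{-B}$ or $\beta_{it}<1-\delta$. Until it fails, its denominators are positive $\mathbb Q$-almost surely.

Work under $\mathbb Q$, and condition on $\omega_{<l_{it}}$ and on the iterations before $t$. This determines whether term $i$ has already failed. Suppose it has not. There are $2^B$ possible replies, so $\pi_{it}<\delta2^{-B}$ has probability at most $\delta$.

Otherwise, condition also on the reply of term $i$. The remaining letters are still uniform, and

$$p=q_i(\mathcal R_{it},l_{it})\ge(\delta2^{-B-1})^{T/2},\qquad\text{so that}\qquad\ln(1/p)\le2BT^2 .$$

Since $W\ge B(3T)^{10}$, the right side of (11) is at most $\delta^2$. By Markov's inequality, $\beta_{it}<1-\delta$ has probability at most $\delta$.

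There are fewer than $T^2/2$ pairs $(i,t)$, so some term fails with $\mathbb Q$-probability at most $0.1$. The list contains $\omega_T$ with $\mathbb Q$-probability at most $8T/W\le0.1$. If no term fails, the product in (12) is at least $1-\delta T^2/2=0.95$. Under $\mathbb P$, the list therefore misses $\omega_T$ with probability at least $0.95\cdot0.8>3/4$. □

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Advances in Neural Information Processing Systems **28** (2015)
2. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. Proc. PODS (2019)
3. Beck, A., Teboulle, M.: Smoothing and first order methods: a unified framework. SIAM J. Optim. **22**, 557–580 (2012)
4. de Rooij, S., van Erven, T., Grünwald, P., Koolen, W.: Follow the leader if you can, hedge if you must. J. Mach. Learn. Res. **15**, 1281–1316 (2014)
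5. Ene, A., Nguyen, H.L., Vladu, A.: Adaptive gradient methods for constrained convex optimization and variational inequalities. Proc. AAAI (2021)
6. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
7. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. **57**, 37–49 (1998)
8. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
9. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
10. Nesterov, Y.: Smoothing technique and its applications in semidefinite optimization. Math. Program. **110**, 245–259 (2007)
11. Nikishin, E.M.: Resonance theorems and superlinear operators. Russian Math. Surveys **25**(6), 125–187 (1970)
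12. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)
13. Samakhoana, T., Grimmer, B.: The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681 (2025)
14. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for non-smooth distributed optimization in networks. Advances in Neural Information Processing Systems **31** (2018)
15. Sujanani, A., Ghadimi, S., Wolkowicz, H.: Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170 (2026)
16. Tran-Dinh, Q.: Adaptive smoothing algorithms for nonsmooth composite convex minimization. arXiv:1509.00106 (2015)
17. Tropp, J.A.: Column subset selection, matrix factorization, and eigenvalue optimization. Proc. SODA (2009)
18. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
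19. Wang, J.-K., Abernethy, J.: Acceleration through optimistic no-regret dynamics. Advances in Neural Information Processing Systems **31** (2018)
20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems **29** (2016)
21. Xu, Y.: Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. Math. Program. **185**, 199–244 (2021)
22. Zhang, P., Shanbhag, U.V., Fang, E.X.: A smoothed augmented Lagrangian framework for convex optimization with nonsmooth constraints. J. Sci. Comput. **104**, 46 (2025)
23. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807 (2022)
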